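# A short proof of convergence of the multiplicative algorithm for convex programming problems

Claude

*Autonomous unpublished manuscript*

Popkov's convergence theorem for the multiplicative saddle-point algorithm is proved by a direct estimate of one iteration. As in the original theorem, the convex program is twice continuously differentiable, the Hessian of the objective is positive definite at the solution, and regularity and strict complementarity hold. For a small stepsize, one function decreases by a fixed factor at every step. This gives linear convergence, uniformly on each compact set of nonnegative starting points that are positive wherever the saddle point is positive. No differential equation or stability criterion is needed. An example shows why the set of starting points must be restricted in this way.

## 1. Introduction

A saddle point of a Lagrange function in the nonnegative orthant can be sought without projections, by multiplying each variable by a factor close to one. Schemes of this kind go back to Dubov, Imelbayev, Popkov (1983). They have the form

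$$z^{s+1}=z^s\otimes(\mathbf 1-\gamma F(z^s)),$$

where $z$ collects the primal and dual variables, $F$ is the gradient of the Lagrange function with the sign of its dual part reversed, and $\otimes$ is the coordinate-wise product.

The convergence theorem for this scheme is Theorem 3.1 of Popkov's paper, cited below as [P]. Its proof has four stages. A differential system is shown to be asymptotically stable. A covering argument transfers this to Euler polygons on a finite time interval. The Jacobian at the saddle point is examined for the Hurwitz property. Finally, a local convergence result of Aliev, Dubov, Izmailov, Popkov (1985) is applied. We know of no other proof, although we have not seen the 1985 paper.

The proof given here differs in the following respects:

- (i) It deals only with the iterates, so no trajectories have to be approximated.
- (ii) One inequality gives boundedness, convergence and the rate. There is no separate local stage.
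- (iii) The Hurwitz property is a consequence of the proof and is not used in it.
- (iv) The tools are Taylor's formula, compactness and the gradient inequality for concave functions.

The Lyapunov function is borrowed. Its main part $V$ is Volterra's function from population dynamics (see Goh, 1977). The sum $V+\eta P$, where $P$ is the Lagrange function, already occurs in the Appendix of [P]. There it is applied to the differential system near the set where $\dot V=0$. Our contribution is to show that, on a whole sublevel set, this sum decays at a rate proportional to itself, and that this rate absorbs the error of a discrete step.

Making a Lyapunov function strict by a small correction is a standard device (Malisoff, Mazenc, 2009). For additive primal-dual dynamics it was used by Qu, Li (2019) and Tang, Qu, Li (2020). Du, Hu (2019) gave a direct discrete analysis of the additive method with bilinear coupling. Entropy functions also yield linear rates for optimistic multiplicative weights in matrix games (Wei, Lee, Zhang, Luo, 2021). These works treat other algorithms, and none of their results is used below.

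## 2. Problem statement

The problem is

$$\min f(x),\qquad g_i(x)\ge 0,\ i\in\overline{1,r};\qquad x\in R^m_+ . \tag{1}$$

Let $x^*$ be its solution. Put $z=(x,\lambda)\in R^n$, $n=m+r$, and

$$P(z)=f(x)-\sum_{i=1}^r\lambda_i g_i(x), \tag{2}$$

$$F(z)=(P_x(z),-P_\lambda(z))=\Big(\nabla f(x)-\sum_{i=1}^r\lambda_i\nabla g_i(x),\ g(x)\Big). \tag{3}$$

We make the assumptions of [P], except that strict convexity of $f$ and the inequality $m<r$ need not be imposed.

- (A1) The functions $f,g_i$ are twice continuously differentiable on $R^m$, $f$ is convex, each $g_i$ is concave, and $\nabla^2f(x^*)$ is positive definite.
- (A2) *Regularity.* The vectors $\nabla g_i(x^*)$ with $g_i(x^*)=0$, together with the unit vectors $e_j$ with $x_j^*=0$, are linearly independent.
- (A3) *Strict complementarity.* There is a Kuhn–Tucker point $z^*=(x^*,\lambda^*)$ for which the indices $\overline{1,n}$ split into sets $S$ and $N$ with

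$$z_k^*>0,\ F_k(z^*)=0\quad(k\in S);\qquad z_k^*=0,\ F_k(z^*)>0\quad(k\in N). \tag{4}$$

Here $F_j(z^*)$, $j\in\overline{1,m}$, is the multiplier of the constraint $x_j\ge0$.

The algorithm with stepsize $\gamma>0$ is

$$x_j^{s+1}=x_j^s\big(1-\gamma P_{x_j}(z^s)\big),\qquad \lambda_i^{s+1}=\lambda_i^s\big(1+\gamma P_{\lambda_i}(z^s)\big), \tag{5}$$

or, in vector form,

$$z^{s+1}=T(z^s),\qquad T(z)=z+\gamma h(z),\qquad h(z)=-z\otimes F(z). \tag{6}$$

By (4), $h(z^*)=0$. Following [P], we say that the algorithm *$\mathcal G$-converges* if there is $a(\mathcal G)>0$ such that, for all $\gamma\in(0,a(\mathcal G))$ and $z^0\in\mathcal G$, the iterates tend to $z^*$ and do so linearly near $z^*$.

Two points in the printed statement of [P] need correction.

First, formula (9) of [P] has a minus sign before $\gamma P_{\lambda_i}$. This is a misprint: the differential system (10) and the algorithm (25,26) of [P] both agree with our (5).

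Second, the theorem is stated in [P] for compact subsets of $R^n_+$, although its stability lemma concerns interior starting points. A zero coordinate remains zero under (5), so a nonnegative starting point can lead to $z^*$ only if it belongs to

$$\Omega=\{z\in R^n_+:\ z_k>0\ \text{ for all } k\in S\}. \tag{7}$$

The set $\Omega$ contains $z^*$ and the whole open orthant. We prove the theorem for every compact subset of $\Omega$, that is, for every compact subset of $R^n_+$ for which it can be true.

## 3. Convergence of the algorithm

Assumptions (A1)–(A3) hold throughout this section and the Appendix. The norm $|\cdot|$ is Euclidean. On $\Omega$ define

$$V(z)=\sum_{k\in S}\Big(z_k-z_k^*-z_k^*\ln\frac{z_k}{z_k^*}\Big)+\sigma(z),\qquad \sigma(z)=\sum_{k\in N}z_k . \tag{8}$$

This formula is smooth in a neighborhood of $\Omega$. Each summand is convex and nonnegative. It tends to infinity as $z_k\to\infty$ and, for $k\in S$, as $z_k\to0$. Hence, for $R>0$, the set

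$$K_R=\{z\in\Omega:V(z)\le R\}$$

is convex and compact, and contains $z^*$. We write $u\lesssim v$ on $K_R$ if $u\le Cv$ there, with $C>0$ depending only on the problem and on $R$.

Put

$$D(z)=\langle F(z),z-z^*\rangle,\qquad A(z)=\sum_{j=1}^m x_jP_{x_j}(z)^2,\qquad B(z)=\sum_{i=1}^r\lambda_i g_i(x)^2 . \tag{9}$$

Since $z_kV_{z_k}=z_k-z_k^*$ for every $k$, and $P_{\lambda_i}=-g_i$, we have

$$\langle\nabla V,h\rangle=-D,\qquad \langle\nabla P,h\rangle=B-A. \tag{10}$$

**LEMMA 3.1** *On each $K_R$,*

$$V\lesssim|z-z^*|^2+\sigma\lesssim V,\qquad |P-P(z^*)|\lesssim V. \tag{11}$$

**LEMMA 3.2** *On each $K_R$,*

$$0\le B\lesssim D,\qquad V\lesssim A+D. \tag{12}$$

Both proofs are given in the Appendix. The second lemma explains why $P$ is added to $V$. The only positive term $B$ in (10) is dominated by $D$, and the negative terms $A$ and $D$ together dominate $V$.

**THEOREM 3.1** *Let (A1)–(A3) hold, and let $\mathcal G$ be a compact subset of $\Omega$. There are positive constants $a,c,C$, with $ac\le1$, such that for all $\gamma\in(0,a)$ and $z^0\in\mathcal G$ the iterates (5) stay in $\Omega$ and*

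$$|z^s-z^*|^2\le C(1-c\gamma)^s,\qquad s=0,1,\dots \tag{13}$$

*In particular, the algorithm $\mathcal G$-converges.*

**Proof.** 1. Take $R>0$ with $\mathcal G\subset K_R$. All estimates below are made on $K=K_{4R}$. By the lemmas, we can fix $\eta>0$ so small that $\eta|P-P(z^*)|\le V/2$ and $\eta B\le D/2$ on $K$. Then the function $W=V+\eta(P-P(z^*))$ satisfies

$$\tfrac12V\le W\le\tfrac32V . \tag{14}$$

By (10), (12) and (14), there is $c>0$ such that on $K$

$$\langle\nabla W,h\rangle=-D+\eta B-\eta A\le-\tfrac12D-\eta A\le-2cW . \tag{15}$$

2. Let $z\in K_{3R}$. The map $F$ is bounded on $K$, so for small $\gamma$ all the factors $1-\gamma F_k(z)$ lie in $[\frac12,\frac32]$. Then $T(z)\in\Omega$, and (8) gives $V(T(z))=V(z)+O(\gamma)$ uniformly in $z$. Thus $T(z)\in K$ for all small $\gamma$.

The Hessian of $W$ is bounded on the convex set $K$. Also $|h|^2\lesssim|z-z^*|^2\lesssim W$, because $h$ is continuously differentiable and $h(z^*)=0$. Taylor's formula and (15) therefore give

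$$W(T(z))\le(1-2c\gamma+C_1\gamma^2)\,W(z),$$

with $C_1$ independent of $z$ and $\gamma$. So there is $a\in(0,1/c]$ such that

$$T(z)\in K,\qquad W(T(z))\le(1-c\gamma)W(z)\qquad\text{for } z\in K_{3R},\ 0<\gamma<a. \tag{16}$$

3. By (14), every $z^0\in K_R$ has the two properties $z\in K$ and $W(z)\le\frac32R$. A point with these properties lies in $K_{3R}$, again by (14), and by (16) its image has them too. Hence (16) applies at every step, and

$$|z^s-z^*|^2\lesssim W(z^s)\le(1-c\gamma)^sW(z^0)\le\tfrac32(1-c\gamma)^sV(z^0). \tag{17}$$

Since $V(z^0)\le R$, this proves (13). ∎

Estimate (13) is linear convergence from the first iteration on. Linear convergence is sometimes understood instead as a contraction of the error at each step near the solution. This form also follows from (17).

**COROLLARY 3.1** *With $a$ chosen as above and $\gamma\in(0,a)$, the map $T$ is a contraction near $z^*$ in a suitable norm.*

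**Proof.** Let $M=T'(z^*)$. For $k\in N$, the $k$-th row of $M$ is $(1-\gamma F_k(z^*))e_k^{\top}$. So $M$ is block triangular, and its $N$-block is diagonal with entries in $[\frac12,1)$.

Let $u$ vanish on $N$, and take $z^0=z^*+tu$ with $t$ small. Then $z^0\in K_R$ and $V(z^0)\lesssim t^2|u|^2$. Dividing (17) by $t^2$ and letting $t\to0$ gives $|M^su|^2\lesssim(1-c\gamma)^s|u|^2$. Thus the $S$-block also has spectral radius below one.

Consequently $\|M\|<1$ in some induced norm, and the claim follows from the continuity of $T'$. ∎

Since $M=I+\gamma h'(z^*)$, this also shows that $h'(z^*)$ is Hurwitz, which is Lemma 3.2 of [P].

## 4. Results for a test problem

This section is not needed for the proof. It shows that the formulation in Section 2 loses nothing. Take $m=1$, $r=2$ and

$$f(x)=x^2/2,\qquad g_1(x)=x-1,\qquad g_2(x)\equiv1.$$

Assumptions (A1)–(A3) hold with $z^*=(1,1,0)$, and the algorithm reads

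$$x^{s+1}=x^s\big(1+\gamma(\lambda_1^s-x^s)\big),\quad \lambda_1^{s+1}=\lambda_1^s\big(1+\gamma(1-x^s)\big),\quad \lambda_2^{s+1}=(1-\gamma)\lambda_2^s . \tag{18}$$

We observe the following.

- (a) With the opposite sign in the dual step, $\lambda_2^s=(1+\gamma)^s\lambda_2^0$ diverges whenever $\lambda_2^0>0$.
- (b) If $x^0=0$ or $\lambda_1^0=0$, the iterates do not tend to $z^*$. So $\Omega$ cannot be replaced by $R^n_+$.
- (c) No stepsize works for all the points $z^0=(\varepsilon,1,1)$, $0<\varepsilon<\frac12$. So compactness in $\Omega$ cannot be weakened to boundedness, and the remark on bounded sets that follows the theorem in [P] must be read with this restriction.

To prove (c), fix $\gamma>0$, and let $t$ be the first index with $x^t\ge\frac12$. Before that index, each step multiplies $x$ and $\lambda_1$ by at least $1+\gamma/2$. So $t$ is finite and $\lambda_1^t\ge(1+\gamma/2)^t$. Each $x^s$ is a polynomial in $\varepsilon$ that vanishes at $\varepsilon=0$, so $t\to\infty$ as $\varepsilon\to0$.

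If $x^t<1+1/\gamma$, then (18) gives $x^{t+1}\ge\gamma(\lambda_1^t-1)/2$, and this bound tends to infinity as $\varepsilon\to0$. Hence $x^s\ge1+1/\gamma$ for some $s$ and some $\varepsilon\in(0,\frac12)$. By the intermediate value theorem, $x^s=1+1/\gamma$ for some $\varepsilon\in(0,\frac12)$. For that starting point, $\lambda_1$ equals zero from step $s+1$ on, whereas $\lambda_1^*=1$.

## References

ALIEV A.S., DUBOV YU.A., IZMAILOV R.N., POPKOV YU.S. (1985) Convergence of multiplicative algorithm for solving convex programming problems. VNIISI Proceedings *Dynamics of Heterogeneous Systems*, pp. 59–67 (in Russian; cited after [P]).

DU S.S., HU W. (2019) Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. *Proc. AISTATS*; arXiv:1802.01504.

DUBOV YU.A., IMELBAYEV SH.S., POPKOV YU.S. (1983) Multiplicative schemes for iterative optimization algorithms. *Soviet Math. Dokl.*, **28**, 2, pp. 524–526 (cited after [P]).

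GOH B.S. (1977) Global stability in many-species systems. *American Naturalist*, **111**, pp. 135–143.

MALISOFF M., MAZENC F. (2009) *Constructions of Strict Lyapunov Functions*. London, Springer.

POPKOV YU.S. [P] *Multiplicative algorithms for finding nonnegative solution of convex programming problems*. Institute for System Analysis, Russian Academy of Sciences, Moscow.

QU G., LI N. (2019) On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, **3**; arXiv:1803.01825.

TANG Y., QU G., LI N. (2020) Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. *Systems & Control Letters*, **144**; arXiv:1903.09580.

WEI C.-Y., LEE C.-W., ZHANG M., LUO H. (2021) Linear last-iterate convergence in constrained saddle-point optimization. *Proc. ICLR*; arXiv:2006.09517.

## Appendix

On $K_R$ all coordinates are bounded, and those with indices in $S$ are bounded away from zero. Continuously differentiable functions are Lipschitz on bounded sets. We use these facts without further comment.

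**1. Proof of Lemma 3.1.** For $k\in S$, the $k$-th summand of $V$ and its derivative vanish at $z_k^*$. Its second derivative $z_k^*/z_k^2$ lies between two positive constants. So this summand lies between two positive multiples of $(z_k-z_k^*)^2$. For $k\in N$ we have $(z_k-z_k^*)^2=z_k^2\lesssim z_k$. This proves the two-sided estimate in (11).

The partial derivatives of $P$ are $\pm F_k$, and they vanish at $z^*$ for $k\in S$. Taylor's formula gives $|P(z)-P(z^*)|\lesssim\sigma+|z-z^*|^2\lesssim V$. ∎

**2. Proof of Lemma 3.2.** We first show that

$$|x-x^*|^2+\sigma\lesssim D. \tag{19}$$

Since $\langle F(z^*),z^*\rangle=0$, we have $D=\langle F(z^*),z\rangle+\langle F(z)-F(z^*),z-z^*\rangle$. Substituting (3),

$$\begin{aligned}D={}&\langle F(z^*),z\rangle+\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle\\ &+\sum_i\lambda_i\big[g_i(x)-g_i(x^*)-\langle\nabla g_i(x),x-x^*\rangle\big]\\ &+\sum_i\lambda_i^*\big[g_i(x^*)-g_i(x)+\langle\nabla g_i(x^*),x-x^*\rangle\big].\end{aligned}$$

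The square brackets are nonnegative by concavity. By (4), the first term is at least a positive multiple of $\sigma$. The second term equals $\langle H(x)(x-x^*),x-x^*\rangle$, where

$$H(x)=\int_0^1\nabla^2f\big(x^*+t(x-x^*)\big)\,dt .$$

The integrand is continuous, positive semidefinite, and positive definite at $t=0$. So $H(x)$ is positive definite. It is continuous in $x$, hence uniformly positive definite on $K_R$. This proves (19).

*The estimate of $B$.* Let $\mathcal I=\{i:\lambda_i^*>0\}$. For $i\in\mathcal I$ we have $g_i(x^*)=0$, so $\lambda_ig_i(x)^2\lesssim|x-x^*|^2$. For $i\notin\mathcal I$ we have $\lambda_ig_i(x)^2\lesssim\lambda_i\le\sigma$. Thus $B\lesssim D$ by (19).

*The estimate of $V$.* For $i\notin\mathcal I$ we have $\lambda_i^2\lesssim\sigma$. In view of (11) and (19), it remains to prove

$$\sum_{i\in\mathcal I}(\lambda_i-\lambda_i^*)^2\lesssim A+D. \tag{20}$$

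Let $\mathcal J=\{j:x_j^*>0\}$. For $j\in\mathcal J$, the function $P_{x_j}(x^*,\lambda)$ is affine in $\lambda$ and vanishes at $\lambda^*$. Therefore

$$\sum_{i\in\mathcal I}(\lambda_i-\lambda_i^*)\frac{\partial g_i(x^*)}{\partial x_j}=-P_{x_j}(x,\lambda)+\big[P_{x_j}(x,\lambda)-P_{x_j}(x^*,\lambda)\big]-\sum_{i\notin\mathcal I}\lambda_i\frac{\partial g_i(x^*)}{\partial x_j}. \tag{21}$$

Since $x_j$ is bounded away from zero, the square of the first term on the right is $\lesssim A$. The squares of the other two terms are $\lesssim|x-x^*|^2$ and $\lesssim\sigma$, respectively. By (19), the square of the left side is $\lesssim A+D$.

The vectors $(\partial g_i(x^*)/\partial x_j)_{j\in\mathcal J}$, $i\in\mathcal I$, are linearly independent. Otherwise a nontrivial combination of the active gradients $\nabla g_i(x^*)$ would lie in the span of the $e_j$ with $x_j^*=0$, contrary to (A2). So the left side of (20) is at most a constant times the sum over $j\in\mathcal J$ of the squared left sides of (21). This proves (20). ∎
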